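\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\DeltaP}{\ensuremath{\Delta_2^P}}
\newcommand{\NP}{\textsf{NP}}
\newcommand{\mms}{\mathrm{MMS}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\score}{\operatorname{score}}

\title{A Short Proof that the Existence of Maximin Share Allocations is
$\Delta_2^P$-complete, Even for Three Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Indivisible goods cannot always be divided so that every agent receives her
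maximin share (MMS). Gupta and Seetharaman recently proved that, for additive
valuations written in binary, deciding whether such a division exists is
\DeltaP-complete, even for five agents. Their proof combines a lexicographic
version of \textsc{4-Partition} with a detailed analysis of a known instance
that has no MMS allocation.

We give a short proof that needs neither ingredient. We show that large common
item weights can forbid chosen pairs of goods from sharing a bundle. Hardness
then follows by adding a few vertices to the classical reduction from
satisfiability to $3$-coloring. The only result we rely on is Krentel's theorem
on lexicographically maximum satisfying assignments, which is also where the
original proof starts. The argument works for every fixed number $n\ge3$ of
agents, and for chores as well as goods. This range is the largest possible,
since two additive agents always have an MMS allocation.
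\end{abstract}

\section{Introduction}

When indivisible items are to be shared, an agent may judge her bundle against
what she could secure by dividing the items herself and choosing last.
Budish~\cite{Bud11} turned this comparison into a fairness criterion. Let
$[n]=\{1,\dots,n\}$ be the set of agents and $M$ the set of items. Agent $i$
has an additive valuation $v_i$, so that $v_i(X)=\sum_{g\in X}v_i(g)$. The items
are \emph{goods} if all values are nonnegative, and \emph{chores} if all are
nonpositive. The \emph{maximin share} of agent $i$ is
\[
  \mms_i=\max_{(P_1,\dots,P_n)}\ \min_{j\in[n]}v_i(P_j),
\]
where the maximum is over partitions of $M$ into $n$ possibly empty bundles.
A partition $(A_1,\dots,A_n)$ with $v_i(A_i)\ge\mms_i$ for all $i$ is an
\emph{MMS allocation}.

For two agents, cut-and-choose produces an MMS allocation. For three or more
there may be none, as Kurokawa, Procaccia, and Wang~\cite{KPW18} showed.
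Bouveret and Lema\^{\i}tre~\cite{BL16} asked how hard it is to decide whether one
exists, and Lonc and Truszczynski~\cite{LT20} placed the problem in
$\DeltaP=\mathsf{P}^{\mathsf{NP}}$. Gupta and Seetharaman~\cite{GS26} answered
the question by proving \DeltaP-completeness, even for five agents. For three
agents they obtained weak co-\NP-hardness.

\subsection{Our contributions}

We give a simpler proof of the main theorem of~\cite{GS26}, which is the case
$n=5$ of the following statement. Throughout, values are integers written in
binary; rational values can be scaled to integers.

\begin{theorem}\label{thm:main}
It is \DeltaP-complete to decide whether an instance with additive goods has an
MMS allocation. This remains true when the number of agents is any fixed
$n\ge3$.
\end{theorem}

The proof is the same for every $n$. To our knowledge the case $n=3$ is new;
see Table~\ref{tab:results}. Changing one sign gives the result for chores,
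which~\cite{GS26} obtains for five agents by a further reduction.

\begin{corollary}\label{cor:chores}
Theorem~\ref{thm:main} also holds for additive chores.
\end{corollary}

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}lll@{}}
\toprule
\textbf{Agents} & \textbf{Complexity} & \textbf{Reference}\\
\midrule
Five & \DeltaP-complete & \cite{GS26}\\
Four & \DeltaP-complete & \cite{dH26} (preliminary, as reported in \cite{GS26})\\
Three & weakly co-\NP-hard & \cite{GS26}\\
Any fixed $n\ge3$ & \DeltaP-complete & Theorem~\ref{thm:main}\\
\bottomrule
\end{tabular}
\caption{Deciding MMS existence for additive goods with values in binary.}
\label{tab:results}
\end{table}

\paragraph{Structure of the paper.}
Sections~\ref{sec:overview} and~\ref{sec:related} explain the idea and its
relation to earlier work. Section~\ref{sec:prelim} collects standard facts. The
new argument is in Sections~\ref{sec:conflicts} and~\ref{sec:hardness}, and
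Section~\ref{sec:chores} treats chores.

\section{Technical overview}\label{sec:overview}

\paragraph{Conflicts.}
Take an $n$-colorable graph whose vertices are items. With one digit of a large
common weight for each edge, we can ensure that only proper colorings matter,
both in the definition of the shares and in the allocation. The lower-order
parts of the values are then ours to choose, and may be negative.

\paragraph{Hardness.}
In the classical graph of a formula, a $3$-coloring has a true class, a false
class, and a base class, and it encodes a satisfying assignment. We value the
vertices so that every share is a constant plus the largest satisfying
assignment, read as a binary number. The agent who receives the true class
therefore forces this assignment to be used.

Each agent also has two personal penalty items. One belongs in the true class
and the other in the false class, unless it is moved to the base class. A single
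agent can move both of her penalties, and she does so when computing her share.
In an allocation, however, the true and false classes go to different agents,
and an edge prevents them from both moving the relevant penalty. One of them
must be compensated. The only item that can do this is available exactly when
the last variable is true.

\paragraph{What is no longer needed.}
The proof in~\cite{GS26} has three parts. It first carries lexicographic order
through reductions to \textsc{3-SAT}, \textsc{3-Dimensional Matching}, and
\textsc{4-Partition}. It then shows, through eight structural properties and an
inductive case analysis, that a $5\times5$ matrix from~\cite{KPW18} splits evenly
only into rows or columns. Finally, it calibrates four kinds of agents on this
matrix. Here the variables are themselves items, so no order has to be
transported. There is no matrix and no rigidity analysis: the obstruction to
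fairness is the single edge in Observation~\ref{obs:structure}(b). All agents
play the same role, so only one share has to be computed.

\section{Other Related Work}\label{sec:related}

From~\cite{GS26} we keep the overall plan: score solutions by powers of two, make
a maximin share equal to a constant plus the best score, and let one bundle
test optimality while another tests the last bit.

Adding small personal terms to a large common valuation is the usual way to
build instances without MMS allocations~\cite{KPW18,FST21,EG26,FG26}. Two
bundles that one agent can make acceptable to herself, but that cannot satisfy
two different agents, appear in the examples of Feige~\cite{Fei26} for
submodular valuations and of Ezra and Garbuz~\cite{EG26} for many additive
agents. The change of sign for chores is also used in~\cite{EG26,FG26}. Spending
one digit on each constraint goes back to Karp~\cite{Kar72}, and the consistency
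numbers of~\cite{GS26} do this too.

Fair division with a conflict graph was studied by Chiarelli et
al.~\cite{CKM20}. We use the definition of MMS under conflicts given by Hummel
and Hetland~\cite{HH22}, except that we allow negative values.

\paragraph{Independent work on the theorem.}
According to~\cite{GS26}, a preliminary manuscript of de Haan~\cite{dH26} reports
\DeltaP-completeness for four agents with three distinct valuations, starting
from a different instance without an MMS allocation. We know the manuscript only
through that description, so we cannot compare the proofs in detail. Our
reduction imports no such instance. It uses $n$ distinct valuations for $n$
agents.

\section{Preliminaries}\label{sec:prelim}

Nothing in this section is new. The class \DeltaP{} consists of the problems
solvable in polynomial time with an \NP{} oracle. Hardness refers to
polynomial-time many-one reductions.

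\begin{proposition}[cf.~\cite{LT20}]\label{prop:membership}
For additive goods or chores, MMS existence is in \DeltaP.
\end{proposition}

\begin{proof}
The question ``is $\mms_i\ge q$?'' is in \NP, with a partition as certificate.
Since $|\mms_i|\le\sum_g|v_i(g)|$, binary search finds all shares with
polynomially many queries. One more query asks whether some allocation meets
these known thresholds.
\end{proof}

\paragraph{The source problem.}
For an assignment $a\in\{0,1\}^r$, let $\score(a)=\sum_{k=1}^r2^{r-k}a_k$.
Scores order the assignments lexicographically, and $\score(a)$ is odd exactly
when $a_r=1$.

\begin{theorem}[Krentel~\cite{Kre88}]\label{thm:krentel}
Given a Boolean formula $\varphi(x_1,\dots,x_r)$, it is \DeltaP-complete to
decide whether $\varphi$ is satisfiable and the largest score of a satisfying
assignment is odd.
\end{theorem}

Replacing $\varphi$ by $\varphi\vee(\neg x_1\wedge\dots\wedge\neg x_r)$ does not
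change the answer. We therefore assume that $\varphi$ is satisfiable, and write
$\OPT$ for the largest score of a satisfying assignment.

\paragraph{Formulas as graphs.}
Colorings are always proper. In a $3$-coloring of a graph with a distinguished
triangle $T,F,B$, we name the colors after these three vertices, and read $T$ as
true and $F$ as false. The next lemma is the textbook reduction to $3$-coloring
(see~\cite{Lov73,GJS76}). We include its proof for completeness.

\begin{lemma}\label{lem:coloring}
From $\varphi$ one can construct in polynomial time a graph $G_\varphi$ without
isolated vertices, containing a triangle $T,F,B$ and further vertices
$x_1,\dots,x_r$ adjacent to $B$, with the following property. An assignment of
the colors $T,F$ to $x_1,\dots,x_r$ extends to a $3$-coloring of $G_\varphi$ if
and only if it satisfies $\varphi$.
\end{lemma}

\begin{proof}
Using an auxiliary variable for each gate, write a CNF formula whose satisfying
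assignments restrict to exactly those of $\varphi$. Repeat literals so that all
clauses have even length. Start with the triangle $T,F,B$, and form a triangle
$x,\neg x,B$ for every variable $x$. The colorings of this graph are the truth
assignments. For each clause $\ell_1\vee\dots\vee\ell_s$, add a new odd cycle
$c_0,c_1,\dots,c_s$. Join $c_0$ to $F$, and $c_j$ to $\ell_j$ for $j\in[s]$.

If all literals of the clause are false, the odd cycle has only two colors
available and cannot be colored. Otherwise, let $\ell_j$ be the first true
literal. Give $c_j$ the color $F$ and continue greedily around the cycle, ending
at $c_{j-1}$. Only this last vertex has three colored neighbors at its turn, and
two of them have color $F$. So a color is always available.
\end{proof}

\section{Simulating conflicts between goods}\label{sec:conflicts}

\begin{definition}
A \emph{conflict instance} for $n\ge3$ agents consists of an $n$-colorable graph
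$G=(V,E)$ without isolated vertices, and additive valuations $u_1,\dots,u_n$ on
$V$ with integer values of either sign. A partition of $V$ into $n$ bundles is
\emph{feasible} if every bundle is an independent set. The share of agent $i$ is
\[
  \mu_i=\max_{(P_1,\dots,P_n)\text{ feasible}}\ \min_{j\in[n]}u_i(P_j).
\]
An MMS allocation of the conflict instance is a feasible partition
$(A_1,\dots,A_n)$ with $u_i(A_i)\ge\mu_i$ for all $i$.
\end{definition}

\begin{lemma}\label{lem:conflicts}
From a conflict instance one can construct in polynomial time an ordinary
instance with additive goods and the same agents, such that one instance has an
MMS allocation if and only if the other does.
\end{lemma}

\begin{proof}
Let $e_1,\dots,e_m$ be the edges. For each $k$, let $Q_k$ consist of the two
endpoints of $e_k$ and $n-2$ new \emph{filler} items, on which every $u_i$ is
zero. The set of goods is $M=Q_1\cup\dots\cup Q_m$, which contains $V$. For
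$X\subseteq M$, define
\[
  w(X)=\sum_{k=1}^m|X\cap Q_k|\,(n+1)^k,
  \qquad
  v_i(X)=K\,w(X)+u_i(X),
\]
where $K=1+\max_i\sum_{g\in V}|u_i(g)|$. The valuations $v_i$ are additive and
have polynomial bit length. Every item $g$ has $w(g)\ge1$, and hence $v_i(g)>0$.

Put $W=\sum_{k=1}^m(n+1)^k$, so that $w(M)=nW$. Call a partition of $M$ into $n$
bundles \emph{balanced} if $w(X)=W$ for each bundle $X$. By uniqueness of
expansions in base $n+1$, this means that each bundle has exactly one item of
each $Q_k$. Deleting the fillers from a balanced partition therefore leaves a
feasible partition of $V$. Every feasible partition arises in this way: put one
filler of $Q_k$ into each of the $n-2$ bundles that contain no endpoint of $e_k$.

In a balanced partition, each bundle $X$ has
\begin{equation}\label{eq:balanced}
  v_i(X)=KW+u_i(X\cap V).
\end{equation}
So the best minimum value that agent $i$ can obtain from a balanced partition is
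$KW+\mu_i$. An unbalanced partition has a bundle $X$ with $w(X)\le W-1$. The
$u_i$-values of any two sets differ by less than $K$, and $\mu_i$ is such a
value. Hence this bundle has
\begin{equation}\label{eq:unbalanced}
  v_i(X)\le KW-K+u_i(X)<KW+\mu_i\qquad\text{for every agent }i.
\end{equation}
It follows that $\mms_i=KW+\mu_i$. By~\eqref{eq:unbalanced}, every MMS
allocation is balanced. By~\eqref{eq:balanced}, a balanced partition is an MMS
allocation exactly when its restriction to $V$ is an MMS allocation of the
conflict instance.
\end{proof}

\section{\texorpdfstring{$\Delta_2^P$}{Delta2P}-hardness}\label{sec:hardness}

Fix $n\ge3$ and a satisfiable formula $\varphi(x_1,\dots,x_r)$. We build a
conflict instance that has an MMS allocation if and only if $\OPT$ is odd.

\subsection{Construction}

\paragraph{Items.}
Obtain the graph $G$ from $G_\varphi$ by adding the following vertices.
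\begin{itemize}
\item Two \emph{penalty items} $t_i,f_i$ for each agent $i$. Join $t_i$ to $F$
and $f_i$ to $T$. Join $t_i$ to $f_j$ whenever $i\ne j$.
\item One \emph{bonus item} $y$, joined to $T$ and $x_r$.
\item $n-3$ \emph{padding items}, each joined to every other vertex of $G$.
\end{itemize}

\paragraph{Valuations.}
Let $L=2^r$, so that $0\le\OPT<L$. Agent $i$ has the values
\[
  u_i(x_k)=2^{r-k}\quad(k\in[r]),\qquad
  u_i(T)=-L,\qquad
  u_i(t_i)=u_i(f_i)=-2L,\qquad
  u_i(y)=4L.
\]
All other vertices, including the penalty items of other agents, are worth zero
to her.

\subsection{Analysis}

In a feasible partition, each padding item is a bundle by itself. The other
three bundles form a $3$-coloring of the remaining graph. We write
$P_T,P_F,P_B$ for the bundles containing $T,F,B$. By Lemma~\ref{lem:coloring},
the colors of $x_1,\dots,x_r$ give a satisfying assignment $a$ of $\varphi$.

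\begin{observation}\label{obs:structure}
Every feasible partition has the following properties.
\begin{itemize}
\item[\textup{(a)}] The value $u_i(P_T)$ is $\score(a)-L$ if $t_i\notin P_T$,
and $\score(a)-3L$ if $t_i\in P_T$.
\item[\textup{(b)}] If $i\ne j$, then $t_i\in P_T$ or $f_j\in P_F$.
\item[\textup{(c)}] If $y\in P_F$, then $\score(a)$ is odd.
\end{itemize}
\end{observation}

\begin{proof}
For (a), the bundle $P_T$ contains $T$ and exactly those $x_k$ with $a_k=1$. It
contains neither $f_i$ nor $y$, since both are adjacent to $T$. For (b), note
that $t_i\notin P_F$ and $f_j\notin P_T$, and that the adjacent vertices
$t_i,f_j$ cannot both lie in $P_B$. For (c), the neighbor $x_r$ of $y$ is not in
$P_F$, so $a_r=1$.
\end{proof}

\subsubsection{MMS values of the agents}

\begin{lemma}\label{lem:shares}
The graph $G$ is $n$-colorable, and $\mu_i=\OPT-L<0$ for every agent $i$.
\end{lemma}

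\begin{proof}
Color $G_\varphi$ according to the satisfying assignment of score $\OPT$, and
make the padding items singletons. Place the remaining items as follows:
\[
  t_i,\,f_i,\,y\in P_B,
  \qquad\qquad
  t_j\in P_T\ \text{ and }\ f_j\in P_F\quad\text{for all }j\ne i.
\]
Call this partition $\mathcal P^i$. It is feasible, because $t_i$ and $f_i$ are
not adjacent and $x_r\notin P_B$. Agent $i$ values $P_T$ at $\OPT-L<0$ and $P_B$
at $-2L-2L+4L=0$. No other bundle contains an item of negative value to her.
Thus $\mu_i\ge\OPT-L$. Conversely, Observation~\ref{obs:structure}(a) gives
$u_i(P_T)\le\OPT-L$ in every feasible partition.
\end{proof}

\subsubsection{Correctness of the reduction}

\begin{lemma}\label{lem:correct}
The conflict instance has an MMS allocation if and only if $\OPT$ is odd.
\end{lemma}

\begin{proof}
Consider an MMS allocation. Let agent $i$ receive $P_T$, and let agent $j\ne i$
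receive $P_F$. Since $u_i(P_T)\ge\OPT-L$, Observation~\ref{obs:structure}(a)
gives $\score(a)=\OPT$ and $t_i\notin P_T$. By~(b), $f_j\in P_F$. The items
$x_1,\dots,x_r$ are worth $L-1$ in total, so if $y\notin P_F$, then
\[
  u_j(P_F)\le(L-1)-2L<-L\le\mu_j,
\]
a contradiction. Hence $y\in P_F$, and by~(c), $\OPT=\score(a)$ is odd.

Conversely, suppose that $\OPT$ is odd. In the partition $\mathcal P^1$ we then
have $x_r\in P_T$, so moving $y$ to $P_F$ preserves feasibility. After this
move, give $P_T$ to agent $1$, who values it at $\mu_1$. Give the other bundles
to the other agents in any order. An agent $j\ne1$ assigns negative value only
to $T$, $t_j$, and $f_j$. The first two are in $P_T$, and $f_j$ shares its bundle
with $y$, which outweighs it. So she receives value at least $0>\mu_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Membership, for any number of agents, is Proposition~\ref{prop:membership}. For
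hardness, fix $n\ge3$. The graph $G$ and the valuations $u_i$ can be computed
from $\varphi$ in polynomial time. The graph has no isolated vertices, and it is
$n$-colorable by Lemma~\ref{lem:shares}. Lemma~\ref{lem:conflicts} therefore
turns it into an instance with $n$ agents and additive goods. By
Lemma~\ref{lem:correct}, that instance has an MMS allocation exactly when $\OPT$
is odd. Theorem~\ref{thm:krentel} completes the proof.
\end{proof}

\section{Results in the Chores Setting}\label{sec:chores}

\begin{proof}[Proof of Corollary~\ref{cor:chores}]
In the proof of Lemma~\ref{lem:conflicts}, set $v_i=-Kw+u_i$ instead. Every item
now has negative value. An unbalanced partition has a bundle $X$ with
$w(X)\ge W+1$. With this choice of bundle, \eqref{eq:unbalanced} holds with $-KW$
in place of $KW$, and the same replacement is valid in~\eqref{eq:balanced}.
Thus the lemma holds for chores, and the proof of Theorem~\ref{thm:main} applies
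unchanged.
\end{proof}

\section{Future Directions}

Lemma~\ref{lem:conflicts} produces exponentially large values. For fixed $n$ this
is unavoidable unless $\mathsf{P}=\mathsf{NP}$, since dynamic programming
decides MMS existence in pseudopolynomial time. Our argument therefore does not
replace the separate results of~\cite{GS26} for an unbounded number of agents,
namely strong co-\NP-hardness and the absence of an FPTAS for the optimal MMS
ratio unless $\mathsf{P}=\mathsf{NP}$. It would be interesting to know which
conflict graphs can be simulated with small values when additional agents are
allowed.

\section*{Declaration of Generative AI Use}
The argument and the text of this paper were produced by an AI model. No step of
the proof relies on a computer calculation.

\end{document}
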